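# Exactly Proper Regularization for Posterior Sampling, and Its Nearly Quadratic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior sampler for image recovery is often trained by comparing one true image with $P$ generated ones. At finite $P$, natural losses are minimized by the wrong distribution, and frequently by a collapsed one. We study how many samples it takes to remove this bias exactly. For any decision task with $M$ actions and costs in $[0,1]$, we construct an explicit loss whose expectation is minimized by the true posterior, whatever that posterior is. It tracks the task cost to within $\varepsilon$ using $P=O(\log^2M/\varepsilon^2)$ independent samples, regardless of the image dimension. The loss combines a soft-min cost with a diversity reward whose kernel adapts to the samples. For small $\varepsilon$ and $M\ge\mathrm{poly}(1/\varepsilon)$, we prove that a localization task requires this many samples, up to a factor of $\log P$. In contrast, $O(\log M/\varepsilon^2)$ samples suffice if the posterior need only be an $\varepsilon$-approximate minimizer. On finite image spaces, our construction also converts bounded sample-based losses, and finite families of bounded critics, into exactly proper losses.

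## 1 Introduction

In image recovery, an unknown image $x$ is observed through measurements $y$ that do not determine it. A generator $G_\theta(z,y)$ that turns random codes $z$ into posterior samples lets us act under this uncertainty, for example by choosing a diagnosis, a biopsy site, or a segmentation. The training data, however, contain just one image per measurement. A supervised loss can only compare that image with finitely many generated samples $\hat x_1,\dots,\hat x_P$.

Bendel, Ahmad, and Schniter [1] showed that this finiteness matters. For every finite $P$, the squared error of the sample average drives the generator to mode collapse. They repaired an $\ell_1$ loss by subtracting a standard-deviation reward, and they proved that the repair recovers the posterior mean and covariance when the true and generated pixels are conditionally independent Gaussians. For other posteriors, they tuned the weight of the reward empirically.

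Their work raises a general question. *Given the cost that one actually cares about, can its finite-sample bias be cancelled exactly, for all posteriors at once, and how large must $P$ be?* Call a loss *proper* if the true posterior always minimizes its expectation. Exactness matters because $P$ stays fixed during training, so more data cannot remove a residual bias. Even a very small violation of properness can make a point mass the unique minimizer (see Section 2).

We answer the question, up to a logarithm of $P$, for decision tasks with $M$ actions and bounded costs. First, we give an explicit proper loss that approximates the task to accuracy $O(\log M/\sqrt P)$. There is no assumption on the posterior or the image space, and no weight to tune. The correction has a different form from that in [1]. We show that subtracting a reward that depends only on the generated samples can require $P=\Omega(\sqrt M)$, which is exponentially larger.

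Second, we prove a nearly matching lower bound. For $\varepsilon$ below an absolute constant and $M\ge\mathrm{poly}(1/\varepsilon)$, the worst-case number of samples needed by an $\varepsilon$-accurate proper loss is
$$
P=\tilde\Theta\big(\log^2M/\varepsilon^2\big),
$$
where the tilde hides a factor of $\log P$. The biased plug-in loss needs only $O(\log M/\varepsilon^2)$ samples. Thus exact properness nearly squares the dependence on $\log M$. We also determine the tradeoff between these two regimes.

Third, we apply the construction to images with $b$ bits. Any bounded $m$-sample loss can be replaced by a proper one, with nearly the same optimal value, using $\mathrm{poly}(m,b,1/\varepsilon)$ samples. A finite family of bounded critics can be replaced by a proper loss using a number of samples polynomial in $b$, the description length of a critic, and the inverse accuracy.

## 2 Problem formulation and background

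Let $\mathcal X$ be a measurable space of images. Fix $y$, let $p$ be the true posterior, and let $q$ be the law of $G_\theta(z,y)$. Our guarantees hold for all $p$ and $q$, so they can be averaged over $y$. We write $p(f)=\int f\,dp$. The symbols $C$ and $\alpha$ denote large and small positive absolute constants, which may change between statements.

A *$P$-sample loss* is a bounded measurable function $\ell(x;S)$ of an image $x$ and a tuple $S=(\hat x_1,\dots,\hat x_P)$. Its expectation for independent $x\sim p$ and $S\sim q^P$ is $L(p,q)$. The loss is *$\delta$-proper* if
$$
L(p,p)\le L(p,q)+\delta\qquad\text{for all }p,q, \tag{1}
$$
and *proper* if this holds with $\delta=0$. Forecasters call proper losses of this kind fair scores [2]. If the ideal Wasserstein loss of [1] is added to a proper loss with any positive weight, then $q=p$ is the unique minimizer.

A *task* consists of $M\ge2$ measurable costs $c_a:\mathcal X\to[0,1]$, one for each action $a$. Its Bayes risk is $R(p)=\min_a p(c_a)$. A distribution $\rho$ on actions has cost $c_\rho=\sum_a\rho(a)c_a$. We call a loss *$\varepsilon$-accurate* if there is a decision rule $S\mapsto\rho_S$ such that
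$$
|\ell(x;S)-c_{\rho_S}(x)|\le\varepsilon\qquad\text{for all }x,S, \tag{2a}
$$
$$
|L(p,p)-R(p)|\le\varepsilon\qquad\text{for all }p. \tag{2b}
$$
So the loss is nearly the realized cost of acting on the samples, and true posterior samples nearly attain the Bayes risk. It follows that excess loss controls task regret:
$$
\mathrm E_{S\sim q^P}\,p(c_{\rho_S})-R(p)\le L(p,q)-L(p,p)+2\varepsilon\qquad\text{for all }p,q. \tag{3}
$$

The *plug-in loss* is the cost of an action minimizing $\hat c_a=\frac1P\sum_i c_a(\hat x_i)$. It satisfies $L(p,q)\ge R(p)$. By Hoeffding's maximal inequality, it is $\varepsilon$-accurate and $\varepsilon$-proper with $\varepsilon=\sqrt{\log M/(2P)}$. Yet it can cause complete collapse. Suppose that the task is to guess a binary pixel with $p(1)=0.6$. Then $L(p,q)=0.4+0.2\Pr\{\text{guess }0\}$, whose unique minimizer, for every $P$, is the point mass at $1$.

Several exact corrections are known. Ferro [2] treats binary outcomes, and Siegert et al. [3] treat the logarithmic score for Gaussian samples. Kernel scores [4] are proper with two samples and have been used to train posterior samplers [5], but their optimal value is quadratic in $p$. On finite spaces, Frongillo, Kimpara, and Waggoner [6] proved that a proper score can be implemented with $P$ samples exactly when it is a polynomial of degree at most $P$ in $q$. Their characterization leaves open how well such scores can approximate a given task.

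That is a problem of shape-preserving approximation, since properness makes $L(p,p)$ concave. Multivariate Bernstein polynomials do not preserve concavity [7]. The convex approximation theorems of Shvedov [8] and of Bondarenko, Prymak, and Shevchuk [9] have constants that depend on the dimension, which here would be $M$ or $|\mathcal X|$.

The closest exact construction that we know comes from mechanism design. Dughmi et al. [10] draw an action from the exponential-weights distribution of $M$ unknown means. They use a random number of samples, with expectation $O(M^2(\log M/\varepsilon)^5)$. We also start from exponential weights, but we use a fixed number of samples that is polylogarithmic in $M$.

## 3 Proposed method

### 3.1 Proposed regularization: soft-min cost plus adaptive-kernel reward

Let $P\ge4$, and set
$$
t=\frac{10^{-3}}{\sqrt P},\qquad \lambda=tP,\qquad \omega=\frac1{4000\lambda}.
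$$
For a tuple $T$ of images, define a partition function and a distribution on actions by
$$
Z(T)=\frac1M\sum_a\prod_{u\in T}\big(1-tc_a(u)\big),\qquad \pi_T(a)\propto\prod_{u\in T}\big(1-tc_a(u)\big). \tag{4}
$$
A distribution $\pi$ on actions induces two kernels on images,
$$
k_\pi(x,x')=\sum_a\pi(a)c_a(x)c_a(x'),\qquad \kappa_\pi=\sum_{N\ge2}\Big(\frac{k_\pi}8\Big)^N=\frac{k_\pi^2}{64-8k_\pi}, \tag{5}
$$
with powers taken pointwise. Let $S_{-ij}$ be $S$ with entries $i$ and $j$ deleted, and put
$$
\phi(S)=-\frac1\lambda\log Z(S)-\frac{\omega}{P(P-1)}\sum_{i\ne j}\kappa_{\pi_{S_{-ij}}}(\hat x_i,\hat x_j). \tag{6}
$$
Writing $S^{i\to x}$ for $S$ with entry $i$ replaced by $x$, we propose the loss
$$
\ell(x;S)=\phi(S)+\sum_{i=1}^P\big[\phi(S^{i\to x})-\phi(S)\big]. \tag{7}
$$
Equation (7) is a sample version of Savage's tangent-plane construction [11].

**Theorem 3.1.** *For every task and every $P\ge4$, the loss (7) is proper and $(C\log M/\sqrt P)$-accurate.*

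The proof is in Appendices A and B. The loss can be evaluated in $O(MP^3)$ arithmetic operations.

To interpret the correction, imagine that $\kappa$ is frozen. The second term of (6) then contributes
$$
\omega\Big[\frac1{P(P-1)}\sum_{i\ne j}\kappa(\hat x_i,\hat x_j)-\frac2P\sum_i\kappa(x,\hat x_i)\Big]
$$
to the loss. This repels the samples from each other and attracts them to the truth. Its features are products of the costs of those actions that the samples currently favor.

**Why not the soft-min cost alone?** Without the second term of (6), the loss is improper for some tasks with just two actions (see the end of Appendix A). The logarithm creates curvature of the wrong sign along products $c_ac_{a'}$. An adaptive kernel cancels this curvature, but its adaptivity creates further errors along longer products. The geometric series in (5) absorbs all of these errors at once when $t^2P$ is small.

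**Why not a reward that depends only on the samples?** The regularizer in [1] subtracts such a reward from a supervised cost. Consider the *localization task*
$$
\mathcal X=\{0,1\}^M,\qquad c_a(x)=1-x_a,
$$
in which $x$ is a lesion mask and one must select a pixel inside the lesion.

**Proposition 3.2.** *For the localization task, suppose that $\ell(x;S)=c_{\rho_S}(x)-g(S)$ is proper and satisfies (2b) with $\varepsilon\le1/3$. Then $P\ge\alpha\sqrt M$.*

Appendix C gives the proof. It applies to any loss whose optimal value depends only on the $M$ mean costs. In particular, approximating the minimum of $M$ variables by a concave polynomial cannot give Theorem 3.1.

### 3.2 How many samples are needed?

We now show that the rate $\log M/\sqrt P$ cannot be improved to the plug-in rate $\sqrt{\log M/P}$.

**Theorem 3.3.** *Consider the localization task and a $\delta$-proper $P$-sample loss with values in an interval of length $B$, where $P\ge2$ and $B\ge1$. Suppose that*
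$$
\gamma:=\delta+\sqrt{\log(BP)/P}\le1/512.
$$

*(i) If (2b) holds and $\log M\ge CP\gamma^2$, then $\varepsilon\ge\alpha\min\{1,\ \log M/(P\gamma)\}$.*

*(ii) If (3) holds for some decision rule with $\varepsilon\le2^{-11}$, then $\log M\le CBP\gamma$.*

Part (ii) does not require the loss to resemble the task cost. For $\delta=0$, it says that merely controlling task regret forces $P\log(BP)\ge\alpha(\log M/B)^2$.

The proof, in Appendix D, alternates two operations on the posterior. Shuffling blocks of pixels cannot decrease the symmetrized optimal value of a proper loss, by concavity. Slightly brightening a few hidden blocks barely changes that value, since $P$ samples cannot detect the change. Each brightening nevertheless lowers the Bayes risk by about $P^{-1/2}$. The shuffle restores enough noise to hide the next brightening, and there is room for about $\log M$ repetitions, ignoring logarithms of $P$.

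When some improperness is tolerated, the standard stability argument [12] for exponential weights gives the following.

**Proposition 3.4.** *For $0<\delta\le\sqrt{\log M/P}$, every task has a $\delta$-proper $P$-sample loss that is $2\log M/(P\delta)$-accurate.*

Let $\mathcal E(M,P,\delta)$ be the best accuracy attainable by a $\delta$-proper $P$-sample loss, in the worst case over tasks with $M$ actions.

**Corollary 3.5.** *If $P\ge C$, $M\ge P^C$, and $0\le\delta\le\alpha\min\{1,\sqrt{\log M/P}\}$, then*
$$
\alpha\min\Big\{1,\frac{\log M}{\sqrt{P\log P}+P\delta}\Big\}\le\mathcal E(M,P,\delta)\le C\min\Big\{1,\frac{\log M}{\sqrt P+P\delta}\Big\}. \tag{8}
$$
*If $\varepsilon\le\alpha$ and $M\ge\varepsilon^{-C}$, then the least $P$ for which every $M$-action task has a proper $\varepsilon$-accurate loss satisfies*
$$
\alpha\,\frac{u^2}{\log u}\le P\le Cu^2,\qquad u=\frac{\log M}{\varepsilon}. \tag{9}
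$$

Both statements are proved in Appendix E. By (8), reducing $\delta$ costs accuracy in inverse proportion until $\delta$ reaches about $P^{-1/2}$. Removing the remaining improperness is then nearly free. A similar quadratic cost appears when private algorithms are made replicable [13], although our proofs do not use that connection.

## 4 Applications

Because only $\log M$ enters Theorem 3.1, we can use exponentially large action sets. In this section $\mathcal X$ is finite, with $K\ge2$ elements. Thus $\log_2K$ is the number of bits in an image. The proofs are in Appendix F.

### 4.1 Repairing an arbitrary loss

**Corollary 4.1.** *Let $\ell_0$ be an $m$-sample loss with values in $[0,1]$ and expectation $L_0$, and let $0<\varepsilon\le1$. There is a proper loss with values in $[-\varepsilon,1+\varepsilon]$ and $P=O(m^4\log^2K/\varepsilon^4)$ such that*
$$
\big|L(p,p)-\min_qL_0(p,q)\big|\le\varepsilon\qquad\text{for all }p.
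$$
*Moreover, if $L_0(p,q)-L_0(p,p)\ge d(p,q)-\delta$ for all $p,q$, where $d$ is a pseudometric, then*
$$
L(p,q)-L(p,p)\ge\max\{0,\ d(p,q)-2\delta-4\varepsilon\}.
$$

### 4.2 Replacing the discriminator

For a family $\mathcal D$ of critics $D:\mathcal X\to[0,1]$, let $d_{\mathcal D}(p,q)=\max_{D\in\mathcal D}|p(D)-q(D)|$.

**Corollary 4.2.** *Suppose that $2\le|\mathcal D|<\infty$ and $0<\eta\le1/2$. There is a loss with range of length $O(\log K/\eta^2)$ and $P=O(\log^4K\,\log^2|\mathcal D|/\eta^{10})$ such that, for all $p,q$,*
$$
L(p,q)-L(p,p)\ge\max\{0,\ d_{\mathcal D}(p,q)-3\eta\}.
$$

For a network with finite-precision weights, $\log_2|\mathcal D|$ is at most the number of weight bits. The inequality holds separately for each $y$. After averaging, it therefore controls the conditional distance in which the critic may depend arbitrarily on $y$, while using one true image per measurement.

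## 5 Conclusion

For every finite decision task with bounded costs, finite-sample bias can be removed exactly and without assumptions on the posterior. A soft-min cost with an adaptive-kernel reward does so with $O(\log^2M/\varepsilon^2)$ samples. In the regime of Corollary 3.5, no proper loss can improve on this by more than a factor of order $\log P$ in the worst case.

**Limitations.** First, the bounds in (9) differ by a logarithm, and we do not know which is sharp. Second, our constants are large and the exponents in Section 4 are not optimized, so the results do not yet give a practical method at the small values of $P$ used in [1]. Third, evaluating the loss requires sums over actions, and we make no claim of computational efficiency for Section 4. Finally, we assume that the generated samples are independent given $y$, and we do not analyze training dynamics.

# Supplementary Materials

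## A Proof of Theorem 3.1: properness

Let $H(\mu)=\mathrm E_{S\sim\mu^P}\phi(S)$. Fix $p,q$ and put $h=p-q$. Taking expectations in (7) gives
$$
L(p,p)=H(p),\qquad L(p,q)=H(q)+\frac{d}{ds}H(q+sh)\Big|_{s=0}.
$$
It therefore suffices to show that the polynomial $s\mapsto H(q+sh)$ is concave on $[0,1]$.

For a function $f$ of $(x,x')$, write $\langle f\rangle=\iint f(x,x')\,dh(x)\,dh(x')$. Since $h$ has total mass zero, this vanishes whenever $f$ depends on only one argument. For a distribution $\pi$ on actions and independent draws $a_1,a_2,\ldots\sim\pi$, define $\sigma_j=\sigma_j(\pi)\in[0,1]$ by
$$
\sigma_1^2=\operatorname{Var}\,h(c_{a_1}),\qquad \sigma_j^2=\mathrm E\big[h(c_{a_1}\cdots c_{a_j})^2\big]=\langle k_\pi^j\rangle\quad(j\ge2).
$$
Note that only $\sigma_1$ is centered. Set
$$
U_\pi=\sum_{j\ge2}(8t)^j\sigma_j,\qquad Q_\pi=8t\sigma_1+U_\pi.
$$
Let $z_\pi(x,x')=\sum_a\pi(a)(1-tc_a(x))(1-tc_a(x'))$, and let $\pi^{x,x'}(a)$ be proportional to the $a$th summand. Similarly, let $\pi^{x'}(a)\propto\pi(a)(1-tc_a(x'))$.

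**Lemma A.1.** *For every $\pi$, all images $u,w$, and every $N\ge2$,*
$$
\langle\log z_\pi\rangle\ge\tfrac12t^2\sigma_1^2-129\,U_\pi^2, \tag{A.1}
$$
$$
\big|\langle k_{\pi^{x,x'}}(u,w)^N\rangle\big|\le2^NQ_\pi^2, \tag{A.2}
$$
$$
\big|\langle k_{\pi^{x'}}(x,u)^N\rangle\big|\le(9/7)^N\sigma_NQ_\pi. \tag{A.3}
$$

*Proof.* We regard $\xi_a=c_a(x)$ and $\xi'_a=c_a(x')$ as free variables, and write $z(\xi,\xi')=\mathrm E[(1-t\xi_{a_1})(1-t\xi'_{a_1})]$. The three functions inside the brackets are then
$$
\begin{aligned}
f^{(1)}&=\log z(\xi,\xi'),\\
f^{(2)}&=z(\xi,\xi')^{-N}\,\mathrm E\prod_{l=1}^Nc_{a_l}(u)c_{a_l}(w)(1-t\xi_{a_l})(1-t\xi'_{a_l}),\\
f^{(3)}&=z(0,\xi')^{-N}\,\mathrm E\prod_{l=1}^Nc_{a_l}(u)\,\xi_{a_l}(1-t\xi'_{a_l}).
\end{aligned}
$$

*Expansion.* A *term* of bidegree $(j,k)$ and weight $b$ is a function of the form
$$
\mathrm E\Big[\psi(a_1,\dots,a_n)\prod_{l\in I}\xi_{a_l}\prod_{l\in I'}\xi'_{a_l}\Big],\qquad |I|=j,\quad|I'|=k,\quad|\psi|\le b,
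$$
where the sets $I,I'\subseteq\{1,\dots,n\}$ may overlap. A product of terms is again a term, as one sees by using separate independent draws for each factor. Bidegrees add and weights multiply.

The function $1-z$ is a sum of three terms, with bidegrees $(1,0),(0,1),(1,1)$ and weights $t,t,t^2$. Put $W=s+s'+ss'$, and expand the logarithm and the negative powers around $z=1$. The total weight of bidegree $(j,k)$ in $f^{(1)}$ and $f^{(2)}$ is at most $t^{j+k}$ times the coefficient of $s^js'^k$ in
$$
-\log(1-W)\qquad\text{and}\qquad\Big(\frac{1+W}{1-W}\Big)^N,
$$
respectively. All terms of $f^{(3)}$ have bidegree $(N,k)$ for some $k$. For each $k$, their total weight is at most $t^k$ times the coefficient of $s'^k$ in $((1+s')/(1-s'))^N$.

These power series have nonnegative coefficients. At $s=s'=1/8$ we have $W=17/64$, and their values are at most $1$, $2^N$, and $(9/7)^N$. Hence the three total weights $b_{jk}$ are at most
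$$
(8t)^{j+k},\qquad 2^N(8t)^{j+k},\qquad (9/7)^N(8t)^k. \tag{A.4}
$$
Since $8t<1$, the expansions converge uniformly for $\xi,\xi'\in[-1,1]^M$ and may be integrated termwise.

*Centering.* Let $f_{jk}$ be the sum of all terms of bidegree $(j,k)$ in one of the three functions. If $j=0$ or $k=0$, then $\langle f_{jk}\rangle=0$. So assume $j,k\ge1$.

When $\xi=s\mathbf 1$ is a constant vector, $f^{(1)}=\log(1-ts)+\log z(0,\xi')$ and $f^{(2)}$ does not depend on $s$. Thus $f_{1k}(\mathbf 1,\xi')=0$ for both functions. In the same way, $f_{j1}(\xi,\mathbf 1)=0$ for all three functions. Because $f_{1k}$ is linear in $\xi$, it is unchanged when $\xi$ is replaced by $\xi-\pi(\xi)\mathbf 1$. We make this replacement when $j=1$, and the corresponding replacement of $\xi'$ when $k=1$.

*Integration.* Integrating a term over $x$ turns its $\xi$-factor into $h(\prod_{l\in I}c_{a_l})$ if $j\ge2$, and into $h(c_{a_l})-h(c_\pi)$ if $j=1$. In either case the result has mean square $\sigma_j^2$. The same holds for $x'$, so Cauchy–Schwarz gives
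$$
|\langle f_{jk}\rangle|\le b_{jk}\sigma_j\sigma_k.
$$
Summing with (A.4) proves (A.2) and (A.3).

Finally, $f^{(1)}_{11}=t^2\operatorname{Cov}_\pi(\xi,\xi')$, which integrates to $t^2\sigma_1^2$. Bounding all other bidegrees gives
$$
\langle\log z_\pi\rangle\ge t^2\sigma_1^2-16t\sigma_1U_\pi-U_\pi^2.
$$
Then (A.1) follows from $16t\sigma_1U_\pi\le\frac12t^2\sigma_1^2+128U_\pi^2$. ∎

We now put $\mu=q+sh$ and write $-H(\mu)=F(s)+\omega V(s)$, where
$$
F(s)=\frac1\lambda\mathrm E_{S\sim\mu^P}\log Z(S),\qquad V(s)=\mathrm E\,\kappa_{\pi_T}(u,w).
$$
Here $T\sim\mu^{P-2}$ and $u,w\sim\mu$ are independent. Let $\pi=\pi_T$, and let $\pi_1$ and $\pi_2$ be the distributions (4) obtained after deleting the last one and the last two entries of $T$.

Differentiating twice in $s$ replaces an ordered pair of factors $\mu$ by $h$. In $V$, either both, one, or neither of these factors belongs to $\{u,w\}$. Therefore
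$$
F''=\frac{P(P-1)}\lambda\,\mathrm E\langle\log z_\pi\rangle, \tag{A.5}
$$
$$
V''=\mathrm E\Big[2\langle\kappa_\pi\rangle+4(P-2)\big\langle\kappa_{\pi_1^{x'}}(x,u)\big\rangle+(P-2)(P-3)\big\langle\kappa_{\pi_2^{x,x'}}(u,w)\big\rangle\Big]. \tag{A.6}
$$

From now on $\sigma_j=\sigma_j(\pi)$. Define
$$
A^2=\langle\kappa_\pi\rangle=\sum_{j\ge2}8^{-j}\sigma_j^2,\qquad U=\sum_{j\ge2}(9t)^j\sigma_j,\qquad Q=9t\sigma_1+U.
$$
By Cauchy–Schwarz,
$$
U\le A\Big(\sum_{j\ge2}(648t^2)^j\Big)^{1/2}\le10^3t^2A=\frac{10^{-3}A}P. \tag{A.7}
$$
Since $U_\pi\le U$ and $P\ge4$, equations (A.1), (A.5), and (A.7) give
$$
F''\ge\mathrm E\Big[\frac38\lambda\sigma_1^2-\frac{1.29\times10^{-4}}\lambda A^2\Big]. \tag{A.8}
$$

For $i=1,2$, we have $\pi_i\le(1-t)^{-2}\pi$ pointwise. Hence $\sigma_j(\pi_i)\le(1-t)^{-j}\sigma_j$ for all $j\ge1$. For $j=1$, this uses the fact that a variance is the least mean-square distance to a constant. In particular, $Q_{\pi_i}\le Q$. Also $(9/7)/(1-t)\le2$, so (A.3) and (A.2) imply
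$$
\big|\langle\kappa_{\pi_1^{x'}}(x,u)\rangle\big|\le Q\sum_{N\ge2}4^{-N}\sigma_N\le\frac{AQ}{\sqrt2},\qquad
\big|\langle\kappa_{\pi_2^{x,x'}}(u,w)\rangle\big|\le Q^2\sum_{N\ge2}4^{-N}=\frac{Q^2}{12}.
$$
We substitute these into (A.6) and use $PQ\le9\lambda\sigma_1+10^{-3}A$:
$$
\begin{aligned}
V''&\ge\mathrm E\big[2A^2-2\sqrt2\,APQ-P^2Q^2/12\big]\\
&\ge\mathrm E\big[A^2-3P^2Q^2\big]\ \ge\ \mathrm E\big[0.9A^2-500\lambda^2\sigma_1^2\big].
\end{aligned}
$$
Together with (A.8) and $\omega=1/(4000\lambda)$, this yields
$$
F''+\omega V''\ge\mathrm E\Big[\frac\lambda4\sigma_1^2+\frac{(2.25-1.29)\times10^{-4}}\lambda A^2\Big]\ge0.
$$
So $H$ is concave along every segment, and the loss is proper. ∎

## B Proof of Theorem 3.1: accuracy

All constants in $O(\cdot)$ below are absolute. Let $\pi=\pi_S$. We regard $c(x)=(c_a(x))_a$ and $\hat c=(\hat c_a)_a$ as functions of the action. Since
$$
\log\frac{Z(S^{i\to x})}{Z(S)}=\log\pi\Big(\frac{1-tc(x)}{1-tc(\hat x_i)}\Big)=-t\,\pi\big(c(x)-c(\hat x_i)\big)+O(t^2),
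$$
the first term of (6) contributes
$$
-\lambda^{-1}\log Z(S)+\pi\big(c(x)-\hat c\big)+O(t) \tag{B.1}
$$
to the loss.

For the second term, suppose that $T$ is obtained from $S$ by at most three deletions and one insertion. Let $e$ be the inserted cost vector, if any, minus the deleted cost vectors. For every $[0,1]$-valued function $f$ of the action,
$$
\pi_T(f)=\pi(f)-t\operatorname{Cov}_\pi(f,e)+O(t^2). \tag{B.2}
$$
Let $\chi(k)=k^2/(64-8k)$. On $[0,1]$, both $\chi$ and $\chi'$ take values in $[0,1]$, and $\chi''$ is bounded. For $j\ne l$, define
$$
\psi_{jl}(a)=\chi'\big(k_\pi(\hat x_j,\hat x_l)\big)\,c_a(\hat x_j)c_a(\hat x_l)\in[0,1].
$$
By (B.2), replacing entry $i\notin\{j,l\}$ by $x$ changes the $(j,l)$ summand in (6) by
$$
-t\operatorname{Cov}_\pi\big(\psi_{jl},\,c(x)-c(\hat x_i)\big)+O(t^2).
$$
For $i\in\{j,l\}$, the change is $O(1)$. Since $Pt^2\le1$, the sum over $i$ is $-\lambda\operatorname{Cov}_\pi(\psi_{jl},c(x)-\hat c)+O(1)$. If $\psi$ is the average of the $\psi_{jl}$, then the second term of (6) contributes
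$$
\tfrac1{4000}\operatorname{Cov}_\pi\big(\psi,\,c(x)-\hat c\big)+O(\omega). \tag{B.3}
$$

Define the decision rule
$$
\rho_S(a)=\pi(a)\Big[1+\frac{\psi(a)-\pi(\psi)}{4000}\Big].
$$
This is a probability distribution, it does not depend on $x$, and $\rho_S\le2\pi$. Adding (B.1) and (B.3) gives
$$
\ell(x;S)=c_{\rho_S}(x)-\rho_S(\hat c)-\lambda^{-1}\log Z(S)+O(P^{-1/2}). \tag{B.4}
$$

Let $\hat c_*=\min_a\hat c_a$. Because $Pt^2\le1$,
$$
e^{-\lambda\hat c_a-1}\le\prod_i\big(1-tc_a(\hat x_i)\big)\le e^{-\lambda\hat c_a}.
$$
It follows that
$$
0\le-\lambda^{-1}\log Z(S)-\hat c_*\le(1+\log M)/\lambda, \tag{B.5}
$$
and that $\lambda(\hat c_a-\hat c_*)\le1-\log\pi(a)$. Averaging the latter inequality, and using $\rho_S\le2\pi$, gives
$$
0\le\rho_S(\hat c)-\hat c_*\le2(1+\log M)/\lambda.
$$
With (B.4) and (B.5), this proves (2a) for $\varepsilon=C\log M/\sqrt P$.

Finally, (B.5) gives $L(p,p)=\mathrm E\,\phi(S)=\mathrm E\,\hat c_*+O(\log M/\sqrt P)$. Hoeffding's maximal inequality gives $0\le R(p)-\mathrm E\,\hat c_*\le\sqrt{\log M/(2P)}$. This proves (2b). ∎

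## C Proof of Proposition 3.2

For fixed $q$, the value $L(p,q)$ depends on $p$ only through its vector of pixel means $\mu\in[0,1]^M$. By properness, so does $L(p,p)=\min_qL(p,q)$. Write $L(p,p)=f(\mu)$.

Every segment in $[0,1]^M$ is the image of a segment of distributions, along which $L(p,p)$ is a polynomial of degree at most $P+1$. Interpolating one coordinate at a time shows that $f$ is a polynomial. Restricting it to a generic line shows that its total degree is at most $P+1$.

At Boolean $\mu$, the polynomial $1-f$ is within $1/3$ of $\max_a\mu_a$, which is the OR function. Nisan and Szegedy [14] proved that every real polynomial within $1/3$ of OR on $\{0,1\}^M$ has degree $\Omega(\sqrt M)$. ∎

## D Proof of Theorem 3.3

### D.1 Symmetrization

Let $H(p)$ be the average of $L(\tau p,\tau p)$ over all permutations $\tau$ of the pixels. Then $H$ is permutation invariant. It is also the expectation, under $p^{P+1}$, of a fixed function with values in an interval of length $B$. Since $R$ is permutation invariant, (2b) implies $|H-R|\le\varepsilon$.

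Suppose that $\bar p=\sum_iw_ip_i$ is a mixture of permuted copies of $p$. Then $L(\bar p,\bar p)=\sum_iw_iL(p_i,\bar p)$. Applying (1) to each summand, and averaging over permutations, gives
$$
H(\bar p)\ge H(p)-\delta. \tag{D.1}
$$
If (3) holds, we can apply it in place of (1). Since $\sum_iw_ip_i(c_{\rho_S})=\bar p(c_{\rho_S})\ge R(\bar p)$, we obtain
$$
H(\bar p)\ge H(p)+R(\bar p)-R(p)-2\varepsilon. \tag{D.2}
$$

Set
$$
\beta=64\gamma\le\tfrac18,\quad N=\lceil1025B\rceil,\quad n=2\lceil1/\beta\rceil+4N,\quad\zeta=\gamma/B,\quad r=\big\lceil ne^{P\beta^2}/\zeta^2\big\rceil.
$$
Because $P\gamma^2\ge\log(BP)\ge\log2$, we have
$$
\log n\le\log r\le CP\gamma^2. \tag{D.3}
$$

A *block of depth $k$* is a set of pixels of the form $\{jr^k+1,\dots,(j+1)r^k\}$. A *state of depth $k$* is a distribution $p$ together with $n$ distinct blocks of depth $k$, called *active*, on each of which $x$ is almost surely constant. Their union is the *active region*. Let $\theta$ be the fraction of ones in the active region, and put
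$$
m=\mathrm E\,\theta,\qquad v=\mathrm E\,\theta(1-\theta).
$$
Some pixel has mean at least $m$, so $R(p)\le1-m$.

### D.2 One step

**Lemma D.1.** *Every state $p$ of depth $k\ge1$ can be transformed into a state $p'$ of depth $k-1$ such that*
$$
H(p')\ge H(p)-\beta/32,\qquad m'\ge m+\beta v/2,\qquad v'\ge v-\beta/2.
$$
*The new active region lies inside the old one. Under $p'$, the image is constant on every block of depth $k-1$ in the old active region. The joint law of the pixels outside that region and the number of ones inside it is unchanged.*

*Proof.* We shuffle, plant a bias, and show that the bias is hidden.

*Shuffling.* Split each active block into its $r$ sub-blocks of depth $k-1$. Draw $x\sim p$ and permute all $nr$ sub-blocks uniformly at random. Call the resulting law $q$. By (D.1), $H(q)\ge H(p)-\beta/64$.

Let $x_{g,j}$ be the value on sub-block $j$ of active block $g$, and let $\theta_g=\frac1r\sum_jx_{g,j}$. Let $\mathcal F$ be generated by $\theta_1,\dots,\theta_n$ and the inactive pixels. Under $q$ and given $\mathcal F$, the rows $(x_{g,j})_{j\le r}$ are independent, and each is uniform over binary vectors with mean $\theta_g$.

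*Planting.* For $J\in\{1,\dots,r\}^n$, let $q_J$ have density
$$
w_J(x)=\prod_{g=1}^n\big[1+\beta(x_{g,J_g}-\theta_g)\big]
$$
with respect to $q$. This density is positive, and $\mathrm E_q[w_J\mid\mathcal F]=1$. So $q_J$ is a probability distribution that agrees with $q$ on $\mathcal F$. The laws $q_J$ are permuted copies of one another, and hence they have the same value of $H$.

Take $p'=q_J$ for any fixed $J$, with active blocks $(g,J_g)$. The structural assertions of the lemma follow from the construction.

*The bias is hidden.* We use the second-moment method for mixtures [15]. We have
$$
\mathrm E_q[w_Jw_{J'}\mid\mathcal F]=\prod_g\big[1+\beta^2\operatorname{Cov}_q(x_{g,J_g},x_{g,J'_g}\mid\mathcal F)\big].
$$
The covariance lies in $[0,1/4]$ if $J_g=J'_g$, and in $[-1/4,0]$ otherwise. For independent uniform $J,J'$, it follows that
$$
1+\chi^2\big(\mathrm E_Jq_J^{P+1}\,\big\|\,q^{P+1}\big)=\mathrm E_{J,J'}\big(\mathrm E_qw_Jw_{J'}\big)^{P+1}\le\Big(1+\frac{e^{P\beta^2}}r\Big)^n\le e^{\zeta^2}.
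$$
The total variation distance between these two laws is therefore at most $\frac12(e^{\zeta^2}-1)^{1/2}\le\zeta$. Thus $|H(p')-H(q)|\le B\zeta=\beta/64$, which proves the first inequality.

*Moments.* Under $p'$ and given $\mathcal F$, the new active values are independent Bernoulli variables with means $\theta_g+\beta\theta_g(1-\theta_g)$. Their average $\theta'$ has conditional variance at most $1/(4n)$ and conditional mean $\theta+b$, where
$$
b=\frac\beta n\sum_g\theta_g(1-\theta_g)\in[0,\beta/4].
$$
Since $\theta_g(1-\theta_g)=r^{-2}\sum_{j\ne j'}x_{g,j}(1-x_{g,j'})$, the uniform shuffle gives
$$
\mathrm E_q[\theta_g(1-\theta_g)\mid\theta]=\frac{r-1}r\cdot\frac{nr}{nr-1}\,\theta(1-\theta)\ge\tfrac12\theta(1-\theta).
$$
Hence $m'\ge m+\beta v/2$. The function $\theta(1-\theta)$ is $1$-Lipschitz on $[0,1]$, so
$$
v'\ge v-\beta/4-1/(4n)\ge v-\beta/2.\qquad∎
$$

Now start from a state $p_0$ of depth at least $d$ with $m=1/2$ and $v\ge3/16$, and apply the lemma $d\le1/(8\beta)$ times. Throughout, $v\ge1/8$. The final state $p_d$ therefore satisfies
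$$
H(p_d)\ge H(p_0)-\frac{d\beta}{32},\qquad R(p_d)\le\frac12-\frac{d\beta}{16}. \tag{D.4}
$$

### D.3 Proof of part (i)

Whenever $M\ge nr^k$, define the *initial state of depth $k$* as follows. Choose $n$ blocks of depth $k$, set a uniformly random half of them to one, and set all other pixels to zero. This state has $m=1/2$, $v=1/4$, and $R=1/2$.

Take
$$
d=\min\big\{\lfloor1/(8\beta)\rfloor,\ \lfloor\log M/\log r\rfloor-1\big\}.
$$
By (D.3) and the assumption on $M$, we have $\log M\ge2\log r$. Hence $d\ge1$, $nr^d\le M$, and
$$
d\beta\ge\min\Big\{\frac1{16},\ \frac{\beta\log M}{3\log r}\Big\}\ge\alpha\min\Big\{1,\frac{\log M}{P\gamma}\Big\}.
$$
Start from the initial state of depth $d$. Then (D.4) and $|H-R|\le\varepsilon$ give $2\varepsilon\ge d\beta/32$, which proves (i). ∎

### D.4 Proof of part (ii)

Take $d=\lfloor1/(8\beta)\rfloor$, so that $d\beta\ge1/16$. Suppose for contradiction that $M\ge nr^{Nd}$. We begin with the initial state of depth $Nd$ and perform $N$ rounds, each of which lowers the depth by $d$. After $j$ rounds, the state will satisfy
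$$
m=\tfrac12,\qquad v\ge\tfrac14-\tfrac j{4n}\ge\tfrac3{16},\qquad\text{every pixel has mean at most }\tfrac12. \tag{D.5}
$$

Let a round start at $p_0$, with depth $k$ and active region $I$. Apply Lemma D.1 $d$ times to obtain $p_d$. Under $p_d$, the image is constant on every block of depth $k-d$ in $I$. The pixels outside $I$, and the fraction of ones in $I$, have the same joint law as under $p_0$.

Let $\bar p$ be obtained from $p_d$ by permuting the blocks of depth $k-d$ in $I$ uniformly at random. Under $\bar p$, every pixel in $I$ has mean $1/2$, so $R(\bar p)=1/2$. Declare any $n$ of these blocks active. Given the fraction of ones in $I$, their values are a sample without replacement. Their average is thus conditionally unbiased for that fraction and has conditional variance at most $1/(4n)$. This preserves (D.5).

By (D.2) and (D.4),
$$
H(\bar p)\ge H(p_0)-\frac{d\beta}{32}+\frac{d\beta}{16}-2\varepsilon\ge H(p_0)+\frac1{1024}.
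$$
After $N$ rounds, $H$ has increased by more than $B$, which is impossible. Therefore $\log M<\log n+Nd\log r$, and (D.3) bounds the right side by $CBP\gamma$. ∎

## E Proofs of Proposition 3.4 and Corollary 3.5

**Proposition 3.4.** Here we set $\lambda=P\delta$. Let $\Omega(\rho)\in[0,\log M]$ be the relative entropy of $\rho$ with respect to the uniform distribution. Define
$$
\rho_S(a)\propto e^{-\lambda\hat c_a},\qquad\ell(x;S)=c_{\rho_S}(x)+\Omega(\rho_S)/\lambda,\qquad R_\lambda(p)=\min_\rho\big\{p(c_\rho)+\Omega(\rho)/\lambda\big\}.
$$
Clearly $L(p,q)\ge R_\lambda(p)$. The distribution $\rho_S$ attains the minimum that defines $R_\lambda(\hat p)$, where $\hat p$ is the empirical distribution of $S$. By concavity of $R_\lambda$ and exchangeability,
$$
L(p,p)=\mathrm E\,R_\lambda(\hat p)+\mathrm E\,(p-\hat p)(c_{\rho_S})\le R_\lambda(p)+\mathrm E\big[c_{\rho_{S^{1\to x}}}(\hat x_1)-c_{\rho_S}(\hat x_1)\big].
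$$

Replacing one sample changes the unnormalized log-weights by $\delta e$, where $|e_a|\le1$. Along the linear interpolation of these log-weights, the mean of a $[0,1]$-valued function $f$ has derivative $\delta\operatorname{Cov}(f,e)\le\delta$. Hence $L(p,p)\le R_\lambda(p)+\delta$, which proves (1).

Since $0\le R_\lambda-R\le\log M/\lambda$, conditions (2a) and (2b) hold with $\varepsilon=\log M/\lambda+\delta\le2\log M/(P\delta)$. ∎

**Corollary 3.5.** The upper bounds follow from Theorem 3.1, Proposition 3.4, and the fact that the zero loss is proper and $1$-accurate. A loss with accuracy at most $1$ takes values in $[-1,2]$. So the lower bound in (8) is Theorem 3.3(i) with $B=3$, whose condition on $M$ holds because $P\gamma^2\le2P\delta^2+2\log(3P)$.

For the lower bound in (9), let $P_0=\lfloor\alpha_1u^2/\log u\rfloor$, with $\alpha_1$ a small absolute constant. A loss that uses fewer than $P_0$ samples is also a $P_0$-sample loss. For sufficiently small $\varepsilon$, and a sufficiently large exponent in $M\ge\varepsilon^{-C}$, the assumptions of (8) hold at $P=P_0$ and $\delta=0$. Since $P_0\log P_0\le2\alpha_1u^2$, we get
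$$
\mathcal E(M,P_0,0)\ge\alpha\min\{1,\ \varepsilon/\sqrt{2\alpha_1}\}>\varepsilon.\qquad∎
$$

## F Proofs of Corollaries 4.1 and 4.2

Let $\mu=(p+q)/2$. For a proper loss, $2L(\mu,\mu)\le2L(\mu,q)=L(p,q)+L(q,q)$. Thus, if $L(p,p)$ is uniformly within $\varepsilon$ of some function $R_0(p)$, then
$$
L(p,q)-L(p,p)\ge2R_0(\mu)-R_0(p)-R_0(q)-4\varepsilon. \tag{F.1}
$$

**Corollary 4.1.** Put $R_0(p)=\min_qL_0(p,q)$ and $n=\lceil m^2/\varepsilon\rceil$. Use one action for each $a\in\mathcal X^n$, with cost
$$
c_a(x)=\mathrm E_{S\sim q_a^m}\,\ell_0(x;S),
$$
where $q_a$ is the empirical distribution of $a$. Then $\log M=n\log K$.

Draw $a\sim q^n$, and then draw $m$ of its entries with replacement. The result can be coupled to equal a sample from $q^m$ unless an index repeats, which has probability at most $m^2/(2n)\le\varepsilon/2$. Hence $R_0\le R\le R_0+\varepsilon/2$. Applying Theorem 3.1 with accuracy $\varepsilon/2$ proves the first assertion.

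For the second assertion, the triangle inequality gives
$$
2R_0(\mu)=\min_{q'}\big[L_0(p,q')+L_0(q,q')\big]\ge R_0(p)+R_0(q)+d(p,q)-2\delta.
$$
Now apply (F.1) and properness. ∎

**Corollary 4.2.** We build the task from multiplicative-weights updates, an idea borrowed from synthetic data generation [16, 17]. First enlarge $\mathcal D$ so that it is closed under $D\mapsto1-D$. For each finite list $a=(D_1,\dots,D_k)$, define a distribution on $\mathcal X$ and a cost by
$$
\nu_a(x)\propto\exp\Big(\eta\sum_{i=1}^kD_i(x)\Big),\qquad g_a(x)=-\log\nu_a(x)+k\eta^2.
$$
We have $g_a\ge k\eta^2$, while the empty list has cost $\log K$. So $\Gamma(p)=\min_ap(g_a)$ is attained by a list with $k\le\log K/\eta^2$. For these short lists, $0\le g_a\le W:=3\log K/\eta$.

Appending $D$ to $a$ changes $p(g_a)$ by
$$
-\eta\,p(D)+\log\nu_a(e^{\eta D})+\eta^2\le-\eta\,(p-\nu_a)(D)+\tfrac98\eta^2,
$$
by Hoeffding's lemma. Hence, for all $p$ and $a$,
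$$
p(g_a)-\Gamma(p)\ge\eta\,d_{\mathcal D}(p,\nu_a)-\tfrac98\eta^2.
$$
Choose $a$ optimal for $\mu$, and add this inequality for $p$ and for $q$. The triangle inequality gives
$$
2\Gamma(\mu)-\Gamma(p)-\Gamma(q)\ge\eta\,d_{\mathcal D}(p,q)-\tfrac94\eta^2. \tag{F.2}
$$

Now use the short lists as actions, with costs $g_a/W$. This task has $R=\Gamma/W$ and $\log M=O(\log K\log|\mathcal D|/\eta^2)$. Apply Theorem 3.1 with accuracy $\eta^2/(8W)$, and multiply the resulting loss by $W/\eta$. The range and the number of samples are as claimed. By (F.1) and (F.2), the excess loss is at least $d_{\mathcal D}(p,q)-\frac94\eta-\frac12\eta$, and by properness it is nonnegative. ∎
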